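# The Limits of Weighting Algorithms for Online Learning with Makespan Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider online learning with $k$ alternatives and $T$ time steps under the makespan cost, where average regret $O(\sqrt{\log k/T})$ is known to be attainable. We ask whether such a rate is possible in the style of exponential weights: each alternative gets a weight that is a deterministic function of its own past losses, and the weights are normalized. It is not. For every fixed $k\ge2$, any such algorithm has regret $\Omega(1/(\log^6T\log\log T))$. Perturbed leader algorithms with a common scoring rule and i.i.d. log-concave noise have regret $\Omega(1/\log^{12}T)$. When $k$ exceeds a constant times $\log^2T$, the bound for weighting algorithms becomes $\Omega(1/(k\log^2T\log\log T))$. We also construct a weighting algorithm with regret $O(\log^3(k\log T)/(k\log^2T))$, which matches the last bound up to powers of $\log\log T$ for polylogarithmic $k$. Finally, we show that the recursive makespan algorithm of Even-Dar, Kleinberg, Mannor and Mansour has non-vanishing regret on four alternatives, contrary to its stated guarantee.

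## 1 Introduction

Even-Dar, Kleinberg, Mannor and Mansour [5] introduced online learning with a global cost function. In its main example, a decision maker splits each arriving job among $k$ machines and then learns how costly each machine was. The goal is a makespan close to that of the best fixed split in hindsight. Using approachability, they obtain average regret $O(\sqrt{k/T})$ for the makespan and, uniformly in $d$, for the $L_d$ norms. They ask whether $L_d$ costs admit simple algorithms resembling exponential weights or follow the perturbed leader.

These two algorithms [7, 8] share a structure. Each alternative is summarized by one number, computed from its own losses, and a fixed rule turns the numbers into a distribution. We study the algorithms that keep this structure but may compute the numbers in any way. When the rule is normalization we speak of a *weighting algorithm*. The class is a natural candidate for load balancing. Every machine can maintain its weight by itself, and the optimal static allocation has exactly this form, with weights inversely proportional to the average losses.

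We show that weighting algorithms can learn the makespan, but only at an inverse polylogarithmic rate. Our contributions are as follows.

- We prove that for every fixed $k\ge2$, every deterministic weighting algorithm has regret $\Omega(1/(\log^6T\log\log T))$. For perturbed leaders with a common scoring rule and i.i.d. log-concave noise we prove $\Omega(1/\log^{12}T)$. No limit is placed on memory or computation. The bounds extend to $L_d$ norms once $d$ exceeds a power of $\log T$, so neither class has a polynomial rate that is uniform in $d$. We do not settle the case of fixed $d$.

- We identify $1/\log^2T$ as the optimal dependence on $T$, up to powers of $\log\log T$, in two regimes. We give a weighting algorithm with regret $O(\log^3(k\log T)/(k\log^2T))$ for all $k$. It is nearly optimal among all weighting algorithms when $k$ is polylogarithmic and at least a large constant times $\log^2T$. For every fixed $k\ge2$, it is nearly optimal among algorithms whose weights vary by a bounded factor on losses in $[1/4,3/4]$.

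- We give a counterexample to Theorem 4.10 of [5], which asserts regret $O(\log k/\sqrt T)$ for the recursive algorithm MULTI. With four alternatives, its regret exceeds $0.0035$ for all large $T$. In contrast, for $k\le\sqrt T$, a multiplicative update that sees each alternative's actual load has regret $O(\log T/\sqrt T)$.

**Related Work:** Rakhlin, Sridharan and Tewari [15] proved that makespan regret $O(\sqrt{\log k/T})$ is attainable. Liu, Hatano and Takimoto [11] attained it in polynomial time, and Kwon [10] gave explicit bounds for $L_d$ norms. These works do not use MULTI, so the rate asserted in [5] remains achievable. Even-Dar, Mannor and Mansour [6] study stochastic losses and show that the least-loaded-machine rule is suboptimal there. We know of no earlier lower bound on makespan regret that is specific to weighting or perturbed leader algorithms, and of no earlier weighting algorithm whose regret vanishes.

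Several ingredients come from elsewhere. Normalized weights are Luce's choice model [12]. Our lower bound tests an approximate form of cyclic monotonicity [16]. It uses the dyadic factorization of a triangular matrix, familiar from continual counting [2, 4]; the logarithmic cost of triangular truncation is classical [9]. Soleymani, Farina and Jaillet [17] use closed loops to force linear regret on gradient descent, for a different notion of regret. Combining geometrically spaced time scales also gives inverse logarithmic rates for swap regret [3, 13].

## 2 Model and Preliminaries

We use the model of [5], with $k\ge2$ alternatives and $T\ge4$ steps. Throughout,
$$n=\lceil\log_2T\rceil .$$
At time $t$ the algorithm $A$ selects a distribution $\alpha_t$ on $K=\{1,\dots,k\}$ and then observes $\ell_t\in[0,1]^k$. Let $L_T(i)=\frac1T\sum_t\ell_t(i)$, and let $L^A_T(i)=\frac1T\sum_t\alpha_t(i)\ell_t(i)$ be the *load* of alternative $i$. The regret is $\max_iL_T^A(i)-C^*(L_T)$, where $C^*(x)=\min_{\alpha\in\Delta(K)}\max_i\alpha(i)x(i)$. We write $R(A)$ for the supremum of the regret over all loss sequences.

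Balancing the loads, and then applying Cauchy–Schwarz, gives
$$C^*(x)=\frac1{\sum_i1/x(i)}=\min_{q\in\Delta(K)}\sum_iq(i)^2x(i),\tag{1}$$
with value $0$ if a coordinate vanishes. Thus $C^*$ is monotone, homogeneous and superadditive, and for $\gamma\ge0$,
$$C^*(x)\le\frac1{k^2}\sum_ix(i),\qquad C^*(x+\gamma\mathbf 1)\le C^*(x)+\gamma.\tag{2}$$
In particular $C^*(L_T)\le1/k$. The uniform allocation has regret at most $1/k$.

For sequences $a,b\in\mathbb R^T$ put $\bar a=\frac1T\sum_ta_t$ and $\langle a,b\rangle=\frac1T\sum_ta_tb_t$. A number also denotes the corresponding constant sequence. A Borel map $a\mapsto\varphi[a]\in\mathbb R^T$ is *causal* if $\varphi_t[a]$ depends only on $a_1,\dots,a_{t-1}$. We write $\ell(i)$ for the loss sequence of alternative $i$, and set $\mathcal D=[1/4,3/4]^T$.

**Definition 2.1.** *A* weighting algorithm *is given by positive causal maps $w^1,\dots,w^k$ on $[0,1]^T$, and plays*
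$$\alpha_t(i)=\frac{w^i_t[\ell(i)]}{\sum_jw^j_t[\ell(j)]}.$$
*It is* symmetric *if the maps coincide. It has* range $\Gamma$ *if $w_t^i[a]\le\Gamma w_t^i[b]$ for all $i,t$ and all $a,b\in\mathcal D$.*

**Definition 2.2.** *A* perturbed leader algorithm *is given by a causal map $s$ and, for each $t$, a log-concave density on $\mathbb R$. It sets $\alpha_t(i)$ to the probability that $i$ minimizes $s_t[\ell(i)]+Z_i$, where the $Z_i$ are independent with that density.*

All maps and densities may depend on $k$ and $T$. Uniform, exponential, Gaussian and Gumbel noise are covered. The definitions exclude weights that depend on a shared random seed, and learning rates tuned from the losses of other alternatives.

**Remark:** In both definitions $\alpha_t$ is a deterministic function of past losses, so our hard sequences can be fixed in advance. By Jensen's inequality, the lower bounds also apply to the expected regret when one alternative is sampled from $\alpha_t$ at each step.

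Constants in $O(\cdot)$ and $\Omega(\cdot)$ below are absolute unless stated otherwise. We have not optimized them.

## 3 A Weighting Algorithm for Makespan

Our algorithm uses weights $1/m_t[\ell(i)]$, where $m_t[a]$ estimates the current size of $a$. By superadditivity of $C^*$, it suffices that $\sum_ta_t\,m_t[b]/m_t[a]$ be not much larger than $\sum_tb_t$, for every pair of sequences $a,b$.

We take $m$ to be a product of small powers of moving averages at different time scales. In the analysis, each scale moves a small part of the exponent from $a$ to $b$. We treat one scale first and then combine the scales.

### 3.1 One time scale

Fix positive numbers $\epsilon,p,q,c$. Put $p'=p-c$, $q'=q+c$ and $\mu=\min\{p',q\}$, and assume
$$p+q=1-\epsilon,\qquad\mu\ge\epsilon,\qquad c\le\sqrt{\epsilon\mu}/30.\tag{3}$$
Let $h_0=\sqrt{\epsilon/\mu}\le1$. For $A,B>0$ define the potential
$$U(A,B)=g-c\,\frac{2g}{1+g}\,h_0\sin\frac h{h_0},\qquad\text{where } g=A^{p'}B^{q'},\quad h=\ln\frac BA.$$
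The following inequality is proved in Appendix A. Subscripts denote partial derivatives at $(A,B)$.

**Lemma 3.1.** *Under (3), for all $a,b,A,B>0$,*
$$a^pb^q(B/A)^c\le\epsilon+p'A+q'B+U_A\cdot(a-A)+U_B\cdot(b-B).$$

**Lemma 3.2.** *Assume (3), and let $0<\gamma\le1$ and $Q\in\mathbb N$. Let $a_1,\dots,a_{Q^2}$ and $b_1,\dots,b_{Q^2}$ lie in $[\gamma,1]$, with averages $\hat a$ and $\hat b$. Let $A_1,B_1\in[\gamma,1]$, and set $A_{i+1}=A_i+(a_i-A_i)/Q$ and $B_{i+1}=B_i+(b_i-B_i)/Q$. Then*
$$\frac1{Q^2}\sum_ia_i^pb_i^q(B_i/A_i)^c\le\bigl(1+O(\gamma^{-5}/Q)\bigr)\,\hat a^{p'}\hat b^{q'}.$$

*Proof.* Divide all $a_i,A_i$ by $\hat a$ and all $b_i,B_i$ by $\hat b$. Both sides scale equally, so we may assume that $\hat a=\hat b=1$ and that all variables lie in $[\gamma,1/\gamma]$.

On this square, $U$ and its first two derivatives in $(\ln A,\ln B)$ are $O(1/\gamma)$, since $g\le1/\gamma$ and $c/h_0\le1$. Its second derivatives in $(A,B)$ are therefore $O(\gamma^{-3})$. Each update moves a coordinate by at most $1/(\gamma Q)$. By Taylor's theorem, the last two terms of Lemma 3.1 at step $i$ sum to
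$$Q\bigl(U(A_{i+1},B_{i+1})-U(A_i,B_i)\bigr)+O(\gamma^{-5}/Q).$$
Their average over $i$ is $O(\gamma^{-5}/Q)$. Also $\sum_i(a_i-A_i)=Q(A_{Q^2+1}-A_1)$, so the $A_i$ have average $1+O(1/(\gamma Q))$, and so do the $B_i$. Average Lemma 3.1 over $i$ and use $\epsilon+p'+q'=1$. □

### 3.2 Multiple time scales

Set
$$\gamma=\frac1{kn^2},\qquad Q=\lceil\gamma^{-7}\rceil,\qquad J=\Bigl\lfloor\frac{\ln T}{4\ln Q}\Bigr\rfloor,\qquad\epsilon=\Bigl(\frac{150}J\Bigr)^2.$$
If $J<300$ or $\epsilon\ln(1/\gamma)>1$, the algorithm uses equal weights. Otherwise define
$$q_j=\epsilon+(1-3\epsilon)\sin^2\frac{\pi j}{2J},\qquad p_j=1-\epsilon-q_j\qquad(0\le j\le J),$$
and $c_j=q_j-q_{j-1}$. The *$j$-blocks* are the consecutive intervals of $Q^{2j}$ time steps.

> **The SCALES Algorithm** (run separately by each alternative)
>
> Replace each observed loss by its maximum with $\gamma$.
>
> Maintain $E_1,\dots,E_J$, all initially $1$. At the end of each $(j-1)$-block, whose average loss is $x$, set $E_j\leftarrow E_j+(x-E_j)/Q$.
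>
> At each step use the weight $1/m$, where $m=\prod_jE_j^{c_j}$.

SCALES is symmetric. It has range $4$, because $m\in[1/4,1]$ on $\mathcal D$.

**Theorem 3.3.** *$R(\mathrm{SCALES})=O\bigl(\ln^3(kn)/(kn^2)\bigr)$.*

*Proof.* When equal weights are used we have $\ln^3(kn)/n^2=\Omega(1)$, and the bound $1/k$ suffices. Assume we are in the other case.

We first check (3) for $(p,q,c)=(p_{j-1},q_{j-1},c_j)$. Here $\mu=\min\{p_j,q_{j-1}\}\ge\epsilon$. With $\theta=\pi/(2J)\le\sqrt\epsilon/90$,
$$c_j\le(1-3\epsilon)\,\theta\,\bigl(2\sin((j-1)\theta)+\theta\bigr)\le3\theta\sqrt{q_{j-1}}.$$
Since $p_j=\epsilon+(1-3\epsilon)\cos^2(j\theta)$, the same estimate with cosines gives $c_j\le3\theta\sqrt{p_j}$. Hence $c_j\le\sqrt{\epsilon\mu}/30$.

In the rest of the proof, sums over $t$ range over the complete $J$-blocks. The other steps add at most $Q^{2J}/T\le T^{-1/2}\le\gamma$ to any load.

Take $a,b\in[\gamma,1]^T$. Let $a_t^{(j)}$ and $b_t^{(j)}$ be their averages on the $j$-block containing $t$, and put
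$$Z_j=\sum_t\bigl(a_t^{(j)}\bigr)^{p_j}\bigl(b_t^{(j)}\bigr)^{q_j}\prod_{r>j}\Bigl(\frac{E_{r,t}[b]}{E_{r,t}[a]}\Bigr)^{c_r}.$$
A $j$-block consists of $Q^2$ blocks of the preceding level, and the factors with $r>j$ are constant on it. Applying Lemma 3.2 to each $j$-block gives $Z_{j-1}\le(1+O(\gamma^2))Z_j$.

At the two ends, $(p_0,q_0)=(1-2\epsilon,\epsilon)$ and $(p_J,q_J)=(\epsilon,1-2\epsilon)$. Therefore
$$Z_0\ge\gamma^\epsilon\sum_ta_t\frac{m_t[b]}{m_t[a]},\qquad Z_J\le\gamma^{-2\epsilon}\sum_tb_t.$$
Since $J\le1/\gamma$, we obtain
$$\sum_ta_t\frac{m_t[b]}{m_t[a]}\le\Lambda\sum_tb_t,\qquad\Lambda=1+O\bigl(\epsilon\ln(1/\gamma)+\gamma\bigr).\tag{4}$$

Now let $m_t\in\mathbb R^k$ be the vector of estimates in an actual run. By (1), $\alpha_t(i)=C^*(m_t)/m_t(i)$. Superadditivity, (4) and (2) give
$$\frac1T\sum_t\alpha_t(i)\ell_t(i)\le C^*\Bigl(\frac1T\sum_t\frac{\ell_t(i)}{m_t(i)}\,m_t\Bigr)\le\Lambda\,C^*(L_T+\gamma\mathbf 1)\le\Lambda\bigl(C^*(L_T)+\gamma\bigr).$$
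The regret is thus at most $(\Lambda-1)/k+O(\gamma)$. Finally, $\epsilon=O(\ln^2(kn)/n^2)$. □

## 4 Lower Bounds

Suppose $k$ is large and every alternative uses the weight $e^{-\Psi}$. Give one alternative the losses $a$ and all the others the losses $b$. The load of the first is about $\langle a,e^{\Psi[b]-\Psi[a]}\rangle/k$, while the optimum is about $\bar b/k$. Low regret therefore suggests that
$$\langle a,\Psi[b]-\Psi[a]\rangle\le\bar b-\bar a+\delta\qquad\text{for all }a,b\in\mathcal D.\tag{5}$$
This makes $\Psi$ an approximate subgradient of the convex function $a\mapsto\sup_b(\langle a,\Psi[b]\rangle-\bar b)$. A gradient has a symmetric Jacobian, whereas a causal map has a strictly triangular one. Section 4.1 quantifies the conflict, with no smoothness assumption. Sections 4.2 and 4.3 carry out the reduction to (5).

### 4.1 Lower bound for causal maps

We construct two random sequences with the same law, such that the past of the second predicts the first slightly better than it predicts the second.

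**Lemma 4.1.** *There are centered, jointly Gaussian vectors $u,v\in\mathbb R^T$ with the same law, whose coordinates have a common variance $\sigma^2\le1$, such that*
$$\operatorname{Cov}(u_t-v_t,\,v_s)=\lambda:=\frac1{3n^2}\qquad\text{for all }s<t.$$

*Proof.* Take orthonormal vectors $e_I$ indexed by the proper dyadic subintervals of $\{1,\dots,2^n\}$. Let $I'$ denote the sibling of $I$, and put
$$f_t=n^{-1/2}\sum_{I\ni t}e_I,\qquad g_s=n^{1/2}\sum_{I\ni s}\pm e_{I'},$$
with sign $+$ when $I'$ lies to the right of $I$. Then $\|f_t\|=1$ and $\|g_s\|=n$. If $t\ne s$, exactly one $I\ni s$ has $t\in I'$, and if $t=s$ none does. Hence $f_t\cdot g_s=\operatorname{sgn}(t-s)$.

By the Schur product theorem, the matrix
$$P(t,s)=\lambda\sum_{j\ge0}\Bigl(\frac{f_t\cdot f_s}2\Bigr)^j=\frac\lambda{1-f_t\cdot f_s/2}$$
is positive semidefinite. Write $P(t,s)=p_t\cdot p_s$, and set $x_t=f_t\otimes p_t$ and $y_t=g_t\otimes p_t$.

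The matrix $x_t\cdot y_s=\operatorname{sgn}(t-s)P(t,s)$ is antisymmetric. The families $y_t+x_t/2$ and $y_t-x_t/2$ therefore have the same Gram matrix, with diagonal $2\lambda n^2+\lambda/2\le1$. For $s<t$,
$$x_t\cdot(y_s-x_s/2)=P(t,s)\,(1-f_t\cdot f_s/2)=\lambda.$$
Let $u_t$ and $v_t$ be the inner products of $y_t+x_t/2$ and $y_t-x_t/2$ with one standard Gaussian vector. □

**Theorem 4.2.** *If a bounded causal map $\Psi$ on $\mathcal D$ satisfies (5), then $\delta\ge1/(900n^2)$.*

*Proof.* Taking $a=b$ shows that $\delta\ge0$. After subtracting a fixed sequence we may assume $\Psi[\frac12]=0$. Let $\theta$ be uniform on $[0,2\pi)$ and independent of $(u,v)$. Put
$$a_t=\tfrac12+\tfrac14\cos(\theta+u_t),\qquad b_t=\tfrac12+\tfrac14\cos(\theta+v_t),\qquad S=\mathbb E\langle b-\tfrac12,\Psi[b]\rangle.$$
We bound $S$ from both sides.

*Upper bound.* We claim that every bounded Borel function $H$ of the angles $(\theta+v_s\bmod2\pi)_{s<t}$ satisfies
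$$\mathbb E\bigl[e^{\mathrm i(\theta+u_t)}H\bigr]=e^\lambda\,\mathbb E\bigl[e^{\mathrm i(\theta+v_t)}H\bigr].\tag{6}$$
A complex measure on a torus is determined by its Fourier coefficients. It is thus enough to take $H=\exp(-\mathrm i\sum_{s<t}j_s(\theta+v_s))$ with integers $j_s$. Both sides vanish unless $\sum_sj_s=1$. In that case $Y=\sum_sj_sv_s$ satisfies
$$\operatorname{Var}(u_t-Y)=\operatorname{Var}(v_t-Y)-2\lambda,$$
and (6) follows from the Gaussian characteristic function.

Take $H=\Psi_t[b]$ in (6), take real parts, and average over $t$. This gives $\mathbb E\langle a-\frac12,\Psi[b]\rangle=e^\lambda S$. Since $a$ and $b$ have the same law, the expectation of (5) reads
$$(e^\lambda-1)S\le\delta.\tag{7}$$

*Lower bound.* Let $m=\mathbb E[b_t\mid\theta]=\frac12+\frac14e^{-\sigma^2/2}\cos\theta$ and $\nu=\sqrt{m/2}\in[1/4,3/4]$. Apply (5) to the pairs $(\frac12,b)$ and $(b,\nu)$ and add, to get
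$$\langle b-\tfrac12,\Psi[b]\rangle\ge\langle b,\Psi[\nu]\rangle-\nu+\tfrac12-2\delta.$$
The pair $(\nu,\frac12)$ gives $\langle\nu,\Psi[\nu]\rangle\ge\nu-\frac12-\delta$. Given $\theta$, the expectation of $\langle b,\Psi[\nu]\rangle$ is $2\nu\langle\nu,\Psi[\nu]\rangle$, because $m=2\nu^2$. Hence
$$S\ge2\,\mathbb E(\nu-\tfrac12)^2-4\delta\ge\tfrac25\,\mathbb E(m-\tfrac12)^2-4\delta\ge\frac1{80e}-4\delta.$$
The middle step uses $m-\frac12=2(\nu-\frac12)(\nu+\frac12)$ and $(\nu+\frac12)^2\le\frac54$.

If $\delta<1/(900n^2)\le1/3600$, then $S>1/300$. Now (7) gives $\delta>\lambda/300=1/(900n^2)$, a contradiction. □

Weights may be arbitrarily large, while the share of an alternative is at most $1$. We therefore need a truncated version of the theorem. For $M>0$ let
$$\chi_M(x)=\min\bigl\{\max\{1+x,0\},\,1+2M\bigr\}.$$

**Lemma 4.3.** *Let $\varphi$ be causal on $\mathcal D$. Suppose that for all $a,b\in\mathcal D$, the sequence $\Delta=\varphi[b]-\varphi[a]$ satisfies*

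1. *$\langle a,\chi_M(\Delta)\rangle\le\bar b+\delta$;*
2. *$\Delta_t>M$ in at most $\delta T$ steps.*

*Then $\delta\ge1/(3600n^2)$.*

*Proof.* Normalize $\varphi[\frac12]=0$, and let $\Psi$ be $\varphi$ clipped to $[-M,M]$. By condition 2, each sequence is clipped in at most $2\delta T$ steps. Put $\Delta'=\Psi[b]-\Psi[a]\le2M$.

If neither sequence is clipped at $t$, then $\chi_M(\Delta_t)\ge1+\Delta'_t$. At every step $\chi_M(\Delta_t)\ge\Delta'_t$, because $\Delta'_t>0$ implies $\Delta_t\ge\Delta'_t$. Thus $\langle a,1+\Delta'\rangle\le\bar b+\delta+\frac34\cdot4\delta$, and $\Psi$ satisfies (5) with $4\delta$. □

For the rest of this section, let $\eta=10^{-6}/n^2$.

### 4.2 Lower bound for many alternatives

**Theorem 4.4.** *If $k\ge2\cdot10^6n^2$, then every weighting algorithm $A$ has*
$$R(A)=\Omega\Bigl(\frac1{k\,n^2\ln n}\Bigr).$$
*If $A$ is also symmetric, then $R(A)=\Omega(1/(kn^2))$.*

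*Proof.* Let $r=kR(A)$. We first show that the algorithm cannot afford to concentrate its weight.

For $a\in\mathcal D$, define a run step by step. Call $i$ *heavy* at time $t$ if $\alpha_t(i)>2/k$. Give heavy alternatives the loss $a_t+\frac14$ and the others the loss $a_t$. Denote these losses by $\ell^a$, the distributions by $\alpha^a_t$, the total weight by $W_t[a]$, and the total probability of the heavy alternatives by $h_t[a]$. The map $W$ is causal.

At most $kh_t[a]/2$ alternatives are heavy at time $t$. The average losses therefore sum to at most $k(\bar a+\overline{h[a]}/8)$, while the loads sum to $\bar a+\overline{h[a]}/4$. By (2), $\overline{h[a]}/4\le\overline{h[a]}/8+r$. Hence
$$h^*:=\sup_{a\in\mathcal D}\overline{h[a]}\le8r.$$
For a symmetric algorithm these runs stay uniform, so $h^*=0$.

Put $\varphi=-\ln W$, fix $a,b\in\mathcal D$, and let $\Delta=\varphi[b]-\varphi[a]$. For each $i$, consider the hybrid run in which $i$ receives $\ell^a(i)$ and every $j\ne i$ receives $\ell^b(j)$. Each alternative has the same weights as in the run its losses came from. If $i$ is not heavy at time $t$ in the run $\ell^a$, its share in the hybrid run is at least
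$$\frac{\alpha_t^a(i)W_t[a]}{\alpha_t^a(i)W_t[a]+W_t[b]}\ge\alpha^a_t(i)\,G(\Delta_t),\qquad G(x)=\frac{e^x}{1+\eta e^x},$$
since $2/k\le\eta$. By (2), the optimum of the hybrid run is at most $(k\bar b+kh^*/8+1)/k^2$. Bound the load of $i$ in its own hybrid run and sum over $i$:
$$\bigl\langle a,(1-h[a])\,G(\Delta)\bigr\rangle\le\bar b+\eta+2r.\tag{8}$$

Let $M=\ln(1/\eta)$. We have $G\ge\chi_M-9\eta$. Indeed, on $[-1,2]$ we have $G(x)\ge(1+x)-\eta(1+x)^2$. On $[2,2M]$ we have $G(x)\ge\frac12\min\{e^x,1/\eta\}\ge1+x$. The remaining $x$ follow from positivity and monotonicity. Consequently (8) gives
$$\langle a,\chi_M(\Delta)\rangle\le\bar b+10\eta+2r+(1+2M)h^*.$$

Also $G(M)=1/(2\eta)$. At a step with $\Delta_t>M$, either $h_t[a]>1/2$ or the summand in (8) is at least $1/(16\eta)$. The fraction of such steps is at most $2h^*+16\eta+2r$.

Lemma 4.3 now yields
$$16\eta+2r+(1+2M)h^*\ge\frac1{3600n^2}.$$
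The term $16\eta$ is less than half of the right side, and $M=O(\ln n)$. Both claims follow. □

### 4.3 Lower bound for any number of alternatives

With few alternatives, we imitate a large system by making all but one of them very cheap.

**Theorem 4.5.** *Let $k\ge2$.*

*(a) Every weighting algorithm has $R(A)=\Omega\bigl(1/(k^2n^6\ln n)\bigr)$.*

*(b) Every weighting algorithm of range $\Gamma$ has $R(A)=\Omega\bigl(1/(k^2n^2(1+\ln\Gamma)^3)\bigr)$.*

*(c) Every perturbed leader algorithm has $R(A)=\Omega\bigl(1/(k^2n^{12})\bigr)$.*

*Proof.* Choose parameters as follows.

| Case | $M$ | $N$ |
|---|---|---|
| (a) | $1+\ln(1/\eta)$ | $k/\eta$ |
| (b) | $1+\ln\Gamma$ | $k(2+4M)$ |
| (c) | $1/\eta$ | $k+2/\eta^2$ |

Let $r=N^2R(A)$. In each case it suffices to prove $Mr=\Omega(1/n^2)$.

For $a,b\in[0,1]^T$, give alternative 1 the losses $a$ and every other alternative the losses $\frac{k-1}{N-1}b$. Write $z_t[a,b]=N\alpha_t(1)$.

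*Step 1: the form of $z$.* The share $\alpha_t(1)$ is a distribution function $F_t$ evaluated at the difference between a causal function of $b$ and a causal function of $a$. For weighting algorithms $F_t$ is logistic. For perturbed leaders it is the distribution function of $Z_1-\min_{j\ge2}Z_j$.

We use two standard facts: a log-concave density has log-concave distribution and survival functions, and a convolution of log-concave densities is log-concave [1, 14]. The density of $\min_{j\ge2}Z_j$ is proportional to the noise density times a power of its survival function, so it is log-concave. Thus, in all cases, $F_t$ and $1-F_t$ are log-concave, and $F_t$ has a positive derivative at its $1/N$ quantile. An affine change of variable at that quantile gives
$$z_t[a,b]=G_t\bigl(\psi_t[b]-\varphi_t[a]\bigr),\qquad G_t(0)=G_t'(0)=1,$$
with $\varphi,\psi$ causal and $G_t$ nondecreasing. Log-concavity gives $G_t(x)\le e^x$.

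In cases (a) and (b), $G_t(x)=Ny/(y+N-1)$ with $y=e^{Nx/(N-1)}$, and we may take $\varphi=-(1-\frac1N)\ln w^1$. This $G_t$ is convex until it reaches $N/2\ge1+2M$. Hence $G_t\ge\chi_M$.

In case (c), log-concavity of $N-G_t$ gives, for $-1\le x\le2M$,
$$G_t(x)\ge N-(N-1)e^{-x/(N-1)}\ge1+x-\frac{x^2}{N-1}\ge(1-\eta)(1+x)-\eta.$$
These formulas show that in both (a) and (c),
$$G_t\ge(1-\eta)\chi_M-\eta,\qquad G_t(M-1)\ge\frac1{2\eta},\qquad\frac1N\le\eta.\tag{9}$$

*Step 2: the regret constraints.* By (1), the optimum is at most $(\bar a+(N-1)\bar b)/N^2$. Alternative 1 has load $\langle a,z\rangle/N$, and the others have mean load $\langle b,N-z\rangle/(N(N-1))$. Therefore
$$\langle a,z[a,b]-1\rangle\le(1-\tfrac1N)(\bar b-\bar a)+\tfrac rN,\tag{10}$$
$$\langle b,1-z[a,b]\rangle\le(1-\tfrac1N)(\bar a-\bar b)+(1-\tfrac1N)r.\tag{11}$$

*Step 3: eliminating $\psi$.* For $b\in\mathcal D$ define $b'\in[0,1]^T$ recursively by
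$$b'_t=b_t-\tfrac14\operatorname{sgn}\bigl(z_t[b,b']-1\bigr).$$
This is well defined by causality. Adding (10) and (11) for the pair $(b,b')$ shows that $|z[b,b']-1|$ has average at most $4r$. Then (11) gives $(1-\frac1N)(\overline{b'}-\bar b)\le5r$. So for every $a\in\mathcal D$, (10) yields
$$\langle a,z[a,b']-1\rangle\le(1-\tfrac1N)(\bar b-\bar a)+6r.\tag{12}$$

Let $\tau_t=\max\{\varphi_t[b]-\psi_t[b'],0\}$. Since $G_t(x)\le e^x$, we have $\min\{\tau_t,1\}\le2|z_t[b,b']-1|$. Thus $\min\{\tau,1\}$ has average at most $8r$. With $\Delta=\varphi[b]-\varphi[a]$,
$$z_t[a,b']\ge G_t(\Delta_t-\tau_t),\qquad\chi_M(\Delta_t)\le\chi_M(\Delta_t-\tau_t)+(1+2M)\min\{\tau_t,1\}.\tag{13}$$

*Step 4: conclusion.* In cases (a) and (c), (12) gives $\langle a,z[a,b']\rangle\le\bar b+\eta+6r$. Together with (9) and (13), this implies
$$\langle a,\chi_M(\Delta)\rangle\le\bar b+3\eta+7r+8(1+2M)r\le\bar b+3\eta+31Mr.$$
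At a step with $\Delta_t>M$, either $\tau_t>1$ or $a_tz_t[a,b']\ge1/(8\eta)$. The fraction of such steps is at most $8\eta+9r$. Lemma 4.3 gives $8\eta+31Mr\ge1/(3600n^2)$, as required.

In case (b) we have $|\Delta_t|\le M$, so $1+\Delta_t\le\chi_M(\Delta_t)$. From $G_t\ge\chi_M$, (12) and (13),
$$\langle a,\Delta\rangle\le(1-\tfrac1N)(\bar b-\bar a)+30Mr.$$
The bounded causal map $\varphi/(1-\frac1N)$ thus satisfies (5) with $\delta=60Mr$, and Theorem 4.2 applies. □

**Corollary 4.6.** *Let $\rho$ be the lower bound that Theorem 4.4 or 4.5 gives for an algorithm. For every $d\ge2/\rho$, its worst-case regret under the $L_d$ norm is at least $\rho/2$.*

*Proof.* We have $\|x\|_\infty\le\|x\|_d\le k^{1/d}\|x\|_\infty$. The makespan regret therefore exceeds the $L_d$ regret by at most $(k^{1/d}-1)C^*(L_T)\le1/d$. □

## 5 The Role of Feedback

In a weighting algorithm, an alternative never learns how much work it actually received. This section gives two further results about that information.

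### 5.1 The recursive algorithm

The two-alternative algorithm DIFF of [5] starts at $(\frac12,\frac12)$. With $\eta=T^{-1/2}$, it updates the probability $p$ of its first alternative by $p\leftarrow p+\eta\bigl((1-p)\ell(2)-p\,\ell(1)\bigr)$.

For $k=4$, MULTI runs three copies of DIFF. One sees the losses of $\{1,2\}$ and outputs $x$. Another sees the losses of $\{3,4\}$ and outputs $y$. The third outputs $z$, and its two losses are
$$\tfrac12\bigl(x\ell(1)+(1-x)\ell(2)\bigr),\qquad\tfrac12\bigl(y\ell(3)+(1-y)\ell(4)\bigr).$$
The allocation is $\bigl(zx,\;z(1-x),\;(1-z)y,\;(1-z)(1-y)\bigr)$.

**Theorem 5.1.** *For $k=4$ and all sufficiently large $T$, $R(\mathrm{MULTI})>0.0035$.*

*Proof.* Repeat the following three phases.

| Phase | Loss | Until | Updates |
|---|---|---|---|
| 1 | $(1,0,0,0)$ | $x\le\frac14$ | $x\leftarrow(1-\eta)x$ and $z\leftarrow z(1-\eta x/2)$ |
| 2 | $(0,1,0,0)$ | $x\ge\frac12$ | $1-x\leftarrow(1-\eta)(1-x)$ and $z\leftarrow z(1-\eta(1-x)/2)$ |
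| 3 | $(0,0,1,1)$ | $z\ge\frac12$ | $1-z\leftarrow(1-\eta/2)(1-z)$ |

Throughout, $y=\frac12$. Every cycle starts with $x,z\in[\frac12,\frac12+\eta]$, so errors do not accumulate across cycles.

In each step of the first two phases, $\ln z$ falls by $\frac12|x_{t+1}-x_t|+O(\eta^2)$. These phases therefore end with $z=\frac12e^{-1/8}+O(\eta)$ and $z=\frac12e^{-1/4}+O(\eta)$, respectively. Phase $j$ lasts $s_j/\eta+O(1)$ steps, where
$$s_1=\ln2,\qquad s_2=\ln\tfrac32,\qquad s_3=2\ln(2-e^{-1/4}).$$
In phase 1, alternative 1 receives $z_tx_t=2(z_t-z_{t+1})/\eta$ per step. This totals $(1-e^{-1/8})/\eta+O(1)$ per cycle. By (1), the regret is at least
$$\frac{1-e^{-1/8}-(1/s_1+1/s_2+2/s_3)^{-1}}{s_1+s_2+s_3}-O(\eta)\ge\frac{0.1175-0.1122}{1.5}-O(\eta).\qquad\square$$

The gap in [5] is in Claim 4.9. The first copy of DIFF balances $\sum_tx_t\ell_t(1)$ against $\sum_t(1-x_t)\ell_t(2)$. The true loads contain the varying factor $z_t$, which that copy never sees.

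### 5.2 Weights that see their loads

Consider the rule that starts from $m_1(i)=1$, plays $\alpha_t(i)\propto1/m_t(i)$, and updates
$$m_{t+1}(i)=m_t(i)\bigl(1+\eta\,\alpha_t(i)\ell_t(i)\bigr).$$
It falls outside Definition 2.1 only because it uses the load $\alpha_t(i)\ell_t(i)$ in place of the loss.

**Proposition 5.2.** *If $k\le\sqrt T$ and $\eta=k/\sqrt T$, this rule has regret at most $\bigl(3+\ln(1+\sqrt T)\bigr)/\sqrt T$.*

*Proof.* Let $h_t=C^*(m_t)$, which is nondecreasing with $h_1=1/k$. Let $r_t=m_t/h_t$, so that $C^*(r_t)=1$. The update reads $\eta\ell_t=(h_{t+1}/h_t)r_{t+1}-r_t$. Summing,
$$\eta TL_T+k\mathbf 1=r_{T+1}+\sum_t\Bigl(\frac{h_{t+1}}{h_t}-1\Bigr)r_{t+1}.$$
Hence $r_{T+1}(i)\le\eta T+k$. By superadditivity and (2),
$$\ln(kh_{T+1})\le\sum_t\Bigl(\frac{h_{t+1}}{h_t}-1\Bigr)\le\eta TC^*(L_T)+k.$$
Since $\ln(1+x)\ge x/(1+\eta)$ on $[0,\eta]$,
$$\frac{\eta T}{1+\eta}L_T^A(i)\le\ln m_{T+1}(i)\le\ln\Bigl(1+\frac{\eta T}k\Bigr)+\eta TC^*(L_T)+k.$$
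Substitute $\eta=k/\sqrt T\le1$ and use $C^*(L_T)\le1/k$. □

## 6 Open Problems

For fixed $k$ and unrestricted weights, the exponent of $\log T$ lies between $2$ and $6$. By Theorem 4.5(b), an algorithm that beats exponent $2$ must have a range that grows with $T$. We do not know whether such weights help. It would also be good to remove the $\log\log T$ factors between Theorems 3.3 and 4.4.

Corollary 4.6 applies only when $d$ grows with $T$. For a fixed norm such as $L_2$, a small imbalance among the loads has only a second-order cost, and a weighting algorithm with a polynomial rate may exist.

Finally, our lower bounds use the fact that each alternative reports a single number. We do not know whether a constant number of statistics, each computed from the alternative's own losses and combined by a smooth memoryless rule, suffices for a polynomial rate.

## A Proof of Lemma 3.1

Put $x=a/A$, $y=b/B$, $u=AU_A/g$ and $v=BU_B/g$. After division by $g$, the claim becomes
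$$x^py^q-ux-vy+u+v-1\le\frac{\epsilon+p'A+q'B}g-1.\tag{14}$$
Let $V=\min\bigl\{1,\max\{|\ln g|,\,|h|/h_0\}\bigr\}$. We show that $\epsilon V^2/6$ lies between the two sides.

*The right side.* Let $Y_0=-\ln g$, $Y_1=\ln(A/g)$ and $Y_2=\ln(B/g)$. Their average with weights $\epsilon,p',q'$ is zero. The right side of (14) is therefore the corresponding average of $e^{Y_i}-1-Y_i$.

We have $e^Y-1-Y\ge\frac13\min\{Y^2,1\}$, $Y_2-Y_1=h$, and $p',q'\ge\mu$. The right side is thus at least
$$\frac\epsilon3\min\{\ln^2g,1\}+\frac\mu6\min\{h^2,1\}\ge\frac{\epsilon V^2}6,$$
where we used $h_0\le1$ and $\mu h_0^2=\epsilon$.

*The left side.* Differentiation gives $u=p+e_1$ and $v=q+e_2$, where
$$e_1=-cD-cp'E,\qquad e_2=cD-cq'E,$$
$$D=1-\frac{2\cos(h/h_0)}{1+g},\qquad E=\frac{2h_0\sin(h/h_0)}{(1+g)^2}.$$
Here $|D|\le\frac{|g-1|}{g+1}+2(1-\cos(h/h_0))\le5V$ and $|E|\le2h_0V$. By (3),
$$|e_i|\le7cV\le\frac\mu4,\qquad|e_1+e_2|\le2ch_0V\le\frac{\epsilon V}{15},\qquad S:=\frac{e_1^2}p+\frac{e_2^2}q\le\frac{\epsilon V^2}9.$$
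In particular $u,v>0$. Define $\zeta=(S-e_1-e_2)/\epsilon$, so that $|\zeta|\le V/5$.

Since $-\ln(1+s)\le-s+s^2$ for $|s|\le\frac14$, we have $(p/u)^p(q/v)^q\le e^{\epsilon\zeta}$. The arithmetic–geometric mean inequality with weights $p,q,\epsilon$ gives
$$x^py^q\le\Bigl(\frac{ux}p\Bigr)^p\Bigl(\frac{vy}q\Bigr)^q\bigl(e^\zeta\bigr)^\epsilon\le ux+vy+\epsilon e^\zeta.$$
Using $e^\zeta\le1+\zeta+\zeta^2$ and $p+q+\epsilon=1$, the left side of (14) is at most
$$e_1+e_2+\epsilon\zeta+\epsilon\zeta^2=S+\epsilon\zeta^2\le\Bigl(\frac19+\frac1{25}\Bigr)\epsilon V^2\le\frac{\epsilon V^2}6.\qquad\square$$
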